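# Models of Interacting Variables as Restricted Boltzmann Machines: $N$ Hidden Nodes Suffice When the Activation Function Is Free

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many hidden nodes a Restricted Boltzmann Machine (RBM) with $N$ binary visible nodes needs when the potential of its real-valued hidden nodes, and hence their activation function, can be chosen freely. Every strictly positive distribution is exactly the marginal of an RBM with $N$ non-interacting hidden nodes whose common activation function, chosen for that distribution, is arbitrarily close to linear. For $N\ge3$, the number $N$ cannot be reduced. When hidden nodes may interact, the distributions that need all $N$ are precisely the spin models with only odd-order interactions and no independent spin. We also give one explicit, nearly linear activation function whose smallest universal approximator has exactly $N$ hidden nodes for every $N\ge3$, whereas binary hidden nodes require at least $2^N/(N+1)-1$. If hidden nodes may interact and a fixed total variation error is tolerated, the number drops to $N/2+O(\sqrt N)$. These constructions use large parameters. For non-interacting hidden nodes with couplings bounded by $B$, where $10N\le B\le4^N$, fitting all energies in $[-1,1]$ to within $1/10$ takes $2^N/\sqrt B$ hidden nodes, up to factors polynomial in $N$.

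## 1 Introduction

The activation function of a neural network is usually fixed before any data are seen. In Restricted Boltzmann Machines (RBMs), this choice is known to matter. Rectified units can outperform binary ones (Nair and Hinton, 2010), and activation functions with a few trainable parameters have proved useful in applications (Tubiana et al., 2019). In this paper, we ask how much representational power can be gained by leaving the activation function entirely free.

Bulso and Roudi (2021) provide the setting for this question. They allow the hidden layer an arbitrary potential and map the RBM into a model of interacting binary variables, whose interactions are finite differences of a cumulant generating function. They show that the Linear activation function produces only pairwise models, and that it produces all of them with $N-1$ hidden nodes. They close by suggesting that activation functions could be learnt. This leads to the inverse of their problem: *given interactions of all orders among $N$ variables, how many hidden nodes does the best potential need to produce them?*

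For the standard RBM with binary hidden nodes, the answer is exponential. That machine is a universal approximator (Le Roux and Bengio, 2008). It needs at least $2^N/(N+1)-1$ hidden nodes for this, and $O(2^N\log N/N)$ suffice (Montúfar and Rauh, 2017). With a free potential, we find that the answer for $N\ge3$ is exactly $N$, one more than the Linear RBM uses for pairwise models.

In section 2, we construct the inverse mapping and give a single activation function that approximates all models with $N$ hidden nodes. In section 3, we derive an inequality that holds for every potential and use it to determine what fewer hidden nodes can do. In section 4, we study the effect of bounding the couplings. Section 5 summarises the results, and section 6 relates them to earlier work.

## 2 Mapping models of interacting binary variables into RBMs

Let $v\in\{0,1\}^N$ be the visible state, $z\in\mathbb R^M$ the hidden state and $W$ the $N\times M$ weight matrix. The generalised RBM has the joint distribution

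$$P(v,dz)\propto \exp\left(b^\top v+v^\top Wz\right)\rho(dz),\qquad \rho(dz)\propto e^{-U(z)}dz. \tag{1}$$

To include discrete hidden nodes, we let a *potential* mean any probability measure $\rho$ whose cumulant generating function $K(q)=\log\int e^{q^\top z}\rho(dz)$ is finite everywhere. The visible marginal satisfies

$$f(v)\equiv\log P(v)=b^\top v+K(W^\top v)+\text{const}. \tag{2}$$

A *model* is a strictly positive distribution on $\{0,1\}^N$. Its interactions $I^{(1)}_i, I^{(2)}_{ij},\dots$ are the coefficients of $f$ as a multilinear polynomial in $v$. A family of RBMs is a *universal approximator* if its marginals are dense among all distributions on $\{0,1\}^N$.

The potential is *separable* if $\rho$ is a product measure, so that the hidden nodes do not interact. The nodes *share the potential* $u$ if $U(z)=\sum_\mu[u(z_\mu)+c_\mu z_\mu]$. In that case, with $W_\mu$ the $\mu$-th column of $W$,

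$$f(v)=b^\top v+\sum_\mu k(W_\mu^\top v-c_\mu)+\text{const},\qquad k(q)=\log\int e^{qz-u(z)}dz. \tag{3}$$

For $0<\epsilon<1$, we call a smooth $u$ *$\epsilon$-linear* if $|u'(z)-z|\le\epsilon$ and $|u''(z)-1|\le\epsilon$ for all $z$. The activation function is the mode of $z$ given the input $q$. It solves $u'(z)=q$, and so it lies within $\epsilon$ of $q$.

The mean activation $k'(q)$ is also nearly linear. Integration by parts gives $\langle u'(z)\rangle=q$ and $\mathrm{Cov}(z,u'(z))=1$. This covariance equals $\frac12\langle(z-z')(u'(z)-u'(z'))\rangle$ for an independent copy $z'$, while $k''=\mathrm{Var}(z)$. Hence

$$|k'(q)-q|\le\epsilon,\qquad \frac1{1+\epsilon}\le k''(q)\le\frac1{1-\epsilon}. \tag{4}$$

### 2.1 Cancelling the quadratic part of the potential

One hidden node can receive a different input from each visible state. It cannot assign arbitrary values to these inputs, because $k$ is convex. We therefore add a small perturbation to a large quadratic term, and use the other nodes to cancel the quadratic term.

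Write $u(z)=z^2/2-\log D(z)$ with $D$ positive and bounded. If $G$ is a standard Gaussian variable, then

$$k(q)=\frac{q^2}2+\log\bar D(q)+\text{const},\qquad \bar D(q)=\mathbb E\,D(q+G).$$

Let $O$ be an $N\times N$ orthogonal matrix whose first column is a positive multiple of $(1,2,4,\dots,2^{N-1})$. For $\gamma>\sqrt N$, define

$$\chi_\mu(v)=O_\mu^\top v+\gamma+3\sqrt N\,\delta_{\mu1}.$$

Since $|O_\mu^\top v|\le\sqrt N$, all these numbers are positive. The $2^N$ values of $\chi_1$ are distinct, and they exceed all values of $\chi_2,\dots,\chi_N$.

For $t>0$, take $W=tO$ and choose $c_\mu$ so that node $\mu$ has input $t\chi_\mu(v)$. Orthogonality gives $\sum_\mu(O_\mu^\top v)^2=\sum_iv_i^2=\sum_iv_i$. The quadratic terms in Eq. (3) therefore add up to an affine function of $v$, which we cancel with $b$. The marginal is then proportional to

$$\prod_{\mu=1}^N\bar D\big(t\chi_\mu(v)\big). \tag{5}$$

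Let $\xi_1,\dots,\xi_n$ be the distinct values among the $\chi_\mu(v)$. Given a target model $P$, set $p_j=P(v)$ if $\xi_j=\chi_1(v)$ for some $v$, and $p_j=1$ otherwise. By Eq. (5), the marginal equals $P$ whenever

$$\bar D(t\xi_j)=p_j,\qquad j=1,\dots,n. \tag{6}$$

### 2.2 An exact mapping with $N$ hidden nodes

**Result 1.** *For every $0<\epsilon<1$, every model on $N$ variables is the marginal of an RBM with $N$ hidden nodes that share an $\epsilon$-linear potential. The potential depends on the model.*

To solve Eq. (6), choose smooth functions $0\le\psi_j\le1$ with disjoint compact supports in $(0,\infty)$ and with $\psi_j(\xi_j)=1$. Put $D(z)=1+\sum_l\beta_l\psi_l(z/t)$. Eq. (6) becomes the linear system

$$\sum_l\mathbb E\,\psi_l(\xi_j+G/t)\,\beta_l=p_j-1.$$

By bounded convergence, its matrix tends to the identity as $t\to\infty$. For large $t$ it has a solution, and $\beta_j\to p_j-1>-1$. Thus $D\ge\frac12\min_jp_j$ for large $t$, while $D'=O(1/t)$ and $D''=O(1/t^2)$ uniformly in $z$. The first two derivatives of $\log D$ are eventually smaller than $\epsilon$ in absolute value, which proves Result 1.

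### 2.3 One activation function for all models

For exact representation with few hidden nodes, the potential has to depend on the model. With $u$ fixed, Eq. (3) is a smooth function of $N+M(N+1)$ parameters, so it reaches a set of measure zero when this number is below $2^N-1$. That set can nevertheless be dense.

**Result 2.** *For $\lambda>0$, let*

$$u(z)=\frac{z^2}2-\log\left(\cos^2r+\frac1r\right),\qquad r=(1+\lambda^2z^2)^{1/4}. \tag{7}$$

*For every $N$, the RBM with $N$ hidden nodes sharing this potential is a universal approximator. For every $0<\epsilon<1$, the potential is $\epsilon$-linear when $\lambda$ is small enough.*

Here $D=\cos^2r+1/r$. Taking derivatives with respect to $\lambda z$, we have $|r'|\le1/(2r)$ and $|r''|\le1/r^3$. It follows that $D'=O(1/r)$ and $D''=O(1/r^2)$. Since $D\ge1/r$, the first two derivatives of $\log D$ are bounded. With respect to $z$ they are therefore $O(\lambda)$ and $O(\lambda^2)$, which gives the second claim.

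For the first claim, bounded convergence gives

$$\bar D(q)=\cos^2\sqrt{\lambda q}+o(1)\qquad\text{as }q\to+\infty. \tag{8}$$

We can choose $\gamma$ so that $\sqrt{\xi_1},\dots,\sqrt{\xi_n}$ are linearly independent over the rationals. To see this, write $\xi_j=\xi_j^0+\gamma$ and fix integers $m_j$, not all zero. Let $\xi^0_*$ be the smallest $\xi_j^0$ with $m_j\ne0$. The sum of the nonzero terms $m_j(\xi^0_j+\gamma)^{1/2}$ is analytic for $\gamma>-\xi_*^0$, and its derivative diverges at the left endpoint. It is thus not identically zero and has at most countably many zeros. Taking all integer vectors together excludes only countably many $\gamma$.

Kronecker's theorem states that, for rationally independent $\omega_j$, the points $(s\omega_1,\dots,s\omega_n)$ with $s\ge s_0$ are dense modulo $\pi$, for every $s_0$. Apply it with $\omega_j=\sqrt{\xi_j}$ and $s=\sqrt{\lambda t}$. Since $0<p_j\le1$, there is a sequence $t\to\infty$ along which $\cos^2\sqrt{\lambda t\xi_j}\to p_j$ for all $j$. By Eqs. (5) and (8), the marginals converge to $P$. Strictly positive distributions are dense, so Result 2 follows.

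In both constructions all inputs tend to $+\infty$. The same arguments therefore apply if the hidden nodes are restricted to $z\ge0$. The activation function is then within $\epsilon$ of the ReLU, $\max(0,q)$.

## 3 General potentials

We now allow any potential, separable or not. Let $s_i=2v_i-1$ be the spins and $\theta=b+Wz$ the fields acting on them. Given $z$, the visible nodes have the product distribution

$$Q_\theta(v)=\prod_i\frac1{1+e^{-s_i\theta_i}}.$$

Every marginal is thus a mixture of distributions $Q_\theta$ with $\theta$ in the affine space $b+W\mathbb R^M$. Conversely, every finite mixture $\sum_l\pi_lQ_{\theta^l}$ with $\theta^l=b+Wz^l$ is a marginal. It is obtained by giving $z^l$ a mass proportional to $\pi_l/\prod_i(1+e^{\theta_i^l})$.

### 3.1 An inequality for fewer than $N$ hidden nodes

Let $v^i$ denote $v$ with node $i$ flipped, and let $\langle\cdot\rangle_v$ be the average over $z$ given $v$. From Eq. (1), $P(v^i)/P(v)=\langle e^{-s_i\theta_i}\rangle_v$. Jensen's inequality gives

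$$d_i(v)\equiv f(v^i)-f(v)+s_i\langle\theta_i\rangle_v\ge0. \tag{9}$$

Equality requires $\theta_i$ to be constant $\rho$-almost surely. In that case $v_i$ is independent of the other visible nodes.

If $M<N$, there is a vector $a$ with $W^\top a=0$ and $\sum_i|a_i|=1$. Then $a^\top\theta=a^\top b$ for all $z$. Let $v_+$ be any state with $s_ia_i=|a_i|$ for all $i$, and $v_-$ any state with $s_ia_i=-|a_i|$ for all $i$. Multiply Eq. (9) by $|a_i|$ and sum over $i$. The field terms give $a^\top b$ at $v_+$ and $-a^\top b$ at $v_-$, so they cancel when the two sums are added:

$$\sum_\pm\sum_i|a_i|\left[f(v_\pm^i)-f(v_\pm)\right]=\sum_\pm\sum_i|a_i|\,d_i(v_\pm)\ge0. \tag{10}$$

Write $\bar v$ for the state with all nodes flipped, and define

$$g(v)=f(v)+f(\bar v),\qquad\Delta=\max g-\min g.$$

With the choice $v_-=\bar v_+$, the left side of Eq. (10) is $\sum_i|a_i|[g(v_+^i)-g(v_+)]$. Therefore

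$$\sum_\pm\sum_i|a_i|\,d_i(v_\pm)\le\Delta. \tag{11}$$

### 3.2 The models that need $N$ hidden nodes

We call a model *odd* if $\Delta=0$. Equivalently, its interactions, written in the spins $s_i$, all have odd order.

**Result 3.** *Let $N\ge2$. A model is the marginal of an RBM with $N-1$ hidden nodes and some potential, not necessarily separable, if and only if it is not odd or it has a node independent of the others.*

Suppose first that an odd model is represented with $M<N$. By Eq. (11), $d_i(v_+)=0$ for every $i$ with $a_i\ne0$. Any such node is independent of the others.

For the converse, a model with an independent node is represented by applying Result 1 to the other $N-1$ nodes and giving that node only a bias.

It remains to treat a model that is not odd. Then $g(v^i)>g(v)$ for some $v$ and $i$. Permuting nodes, or exchanging the two states of a node, only permutes the fields or changes their signs. We may therefore take $v=\mathbf 0$ and $i=N$. For $x\in\{0,1\}^{N-1}$, let $h(x)=f(x,1)-f(x,0)$. The inequality $g(v^i)>g(v)$ reads $h(\mathbf 0)>h(\mathbf 1)$, so we can pick $h_0$ and $\delta>0$ with

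$$h(\mathbf 1)+\delta<h_0<h(\mathbf 0)-\delta. \tag{12}$$

For each $x$ and each sign, choose $\zeta^{x,\pm}\in\mathbb R^{N-1}$ that is positive where $x_i=1$, negative where $x_i=0$, and has coordinates summing to $h_0-h(x)\mp\delta$. When $x$ contains both symbols, any sum can be attained. For $x=\mathbf 0$ and $x=\mathbf 1$, Eq. (12) gives the sum the required sign.

For $t>0$, the $2^N$ field vectors $\theta^{x,\pm}=(t\zeta^{x,\pm},\,h(x)\pm\delta)$ all lie in the hyperplane

$$t^{-1}(\theta_1+\dots+\theta_{N-1})+\theta_N=h_0.$$

As $t\to\infty$, $Q_{\theta^{x,\pm}}$ converges to the distribution on $\{(x,0),(x,1)\}$ with log-odds $h(x)\pm\delta$. These limits form a basis of $\mathbb R^{2^N}$ in which $P$ has strictly positive coordinates. By continuity, the same holds for the $Q_{\theta^{x,\pm}}$ when $t$ is large. The coordinates sum to one by normalisation. Thus $P$ is a finite mixture with fields in an affine space of dimension $N-1$, which proves Result 3.

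An example is the pure three-body model

$$f=J\sum_{i<j<l}s_is_js_l+\text{const},\qquad J\ne0,\quad N\ge3. \tag{13}$$

It is odd. In the variables $v_i$, all its pairwise terms equal $I^{(2)}_{ij}=-4J(N-2)$, so no node is independent. It needs $N$ hidden nodes however small $J$ is, and Result 1 is optimal for every $N\ge3$.

### 3.3 Approximation with arbitrary accuracy

**Result 4.** *Let $N\ge3$.*

*(a) Suppose that $M<N$ and that the eigenvalues of $\nabla^2K$ lie everywhere in $[\kappa_-,\kappa_+]$, where $0<\kappa_-\le\kappa_+<\infty$. Then the marginal satisfies*

$$\min_{i<j}\big|I^{(2)}_{ij}\big|\le N^{3/2}\,\frac{\kappa_+}{\kappa_-}\,\Delta. \tag{14}$$

*In particular, for the potential in Eq. (7) with small enough $\lambda$, the smallest universal approximator has exactly $N$ hidden nodes.*

*(b) If the potential ranges over all potentials, separable or not, the smallest universal approximator has exactly $N-1$ hidden nodes.*

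For (a), let $w_i$ be the $i$-th row of $W$, regarded as a vector, and let $q=W^\top v$. Then

$$d_i(v)=K(q-s_iw_i)-K(q)+s_iw_i^\top\nabla K(q)\ge\tfrac12\kappa_-\|w_i\|^2.$$

Eq. (11) now gives $\sum_i|a_i|\,\|w_i\|^2\le\Delta/\kappa_-$. Label the nodes so that $|a_1|\ge|a_2|\ge\cdots$, which implies $|a_1|\ge1/N$. Since $\sum_ia_iw_i=0$, the Cauchy–Schwarz inequality yields

$$\frac{\|w_1\|}N\le\sum_{i\ge2}|a_i|\,\|w_i\|\le\left(N|a_2|\,\Delta/\kappa_-\right)^{1/2}.$$

Multiplying by $\|w_2\|$ and using $|a_2|\,\|w_2\|^2\le\Delta/\kappa_-$, we obtain $\|w_1\|\,\|w_2\|\le N^{3/2}\Delta/\kappa_-$. Finally,

$$\big|I^{(2)}_{12}\big|=\left|\int_0^1\!\!\int_0^1w_1^\top\nabla^2K(xw_1+yw_2)\,w_2\,dx\,dy\right|\le\kappa_+\|w_1\|\,\|w_2\|,$$

which proves Eq. (14).

Along a sequence of marginals converging to the model in Eq. (13), $\Delta$ tends to zero while the left side of Eq. (14) tends to $4|J|(N-2)$. By Eq. (4), no such sequence exists for $\epsilon$-linear potentials with fixed $\epsilon$ and $M<N$. Together with Result 2, this proves (a).

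For (b), the models that are not odd are dense, so $N-1$ nodes suffice by Result 3. If $M\le N-2$, we can choose $a$ with $a_N=0$. The last coordinates of $v_+$ and $v_-$ are then free, and we choose them so that both states have an even number of ones. By Eq. (10), some even state has a neighbour that is at least as probable. The uniform distribution on the even states therefore cannot be approximated.

### 3.4 Approximation with a fixed error

Let $\mathcal E(N,M)$ be the supremum, over target distributions, of the total variation distance to the set of marginals with $M$ hidden nodes and any potential. Define the binomial tail $T(N,M)=2^{-N}\sum_{l>M}\binom Nl$.

**Result 5.** *There is an absolute constant $C$ such that, for $N\ge2$ and $1\le M\le N$,*

$$T(N,M)-C\,\frac{\log^2N}{\sqrt N}\le\mathcal E(N,M)\le T(N,M). \tag{15}$$

By the central limit theorem, the least number of hidden nodes achieving a fixed error $0<\delta<1$ is then

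$$\frac N2+\frac{\Phi^{-1}(1-\delta)+o(1)}2\sqrt N,$$

where $\Phi$ is the standard Gaussian distribution function.

For the upper bound, choose $W$ and $b$ so that the $N$ hyperplanes $\theta_i=0$ are in general position in $\mathbb R^M$. By Schläfli's count, they form $\sum_{l\le M}\binom Nl$ regions (see Cover, 1965). Each region *selects* a different state, namely the one with $s_i\theta_i>0$ for all $i$.

If each $\theta_i$ is multiplied by an independent random sign, every state is selected with probability $1-T$. For some choice of signs, the selected states therefore carry target probability at least $1-T$. Take one point in each region and scale $W$ and $b$ by $t\to\infty$. The corresponding $Q_\theta$ converge to point masses, so suitable mixtures converge to the target conditioned on the selected states. This conditional distribution is within $T$ of the target.

The lower bound is derived in Appendix A.

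## 4 Separable potentials with bounded couplings

The constructions of section 2 require large weights. When the potential is free, a bound on the weights alone has no effect, since a scale factor can be moved from $W$ into $z$. We therefore say that an RBM has *couplings bounded by $B$* if $|w_{i\mu}z_\mu|\le B$ for all $i$, all $\mu$ and all $z$ in the support of $\rho$.

Let $M(N,B)$ be the least $M\ge1$ with the following property. For every $F:\{0,1\}^N\to[-1,1]$, some RBM with $M$ hidden nodes, a separable potential and couplings bounded by $B$ satisfies $|f(v)-F(v)-\text{const}|\le1/10$ for all $v$. Each node may have its own potential, chosen for $F$.

**Result 6.** *There is an absolute constant $c>0$ such that, for $10N\le B\le4^N$,*

$$\frac c{N^{5/2}}\,\frac{2^N}{\sqrt B}\le M(N,B)\le N+7\sqrt N\,\frac{2^N}{\sqrt B}. \tag{16}$$

### 4.1 One hidden node for each subcube

The range of $B$ forces $N\ge3$. Let $\tau=5N$, let $m$ be the largest integer with $2\tau4^m\le B$, and put $n=2^m$. Then $0\le m<N$ and $n>\sqrt{B/(40N)}$. Write $v=(x,y)$ with $x\in\{0,1\}^m$, and let $\ell(x)=\sum_{i=1}^m2^{i-1}x_i$.

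For each $y'\in\{0,1\}^{N-m}$, introduce a node with the affine input $q=1+\ell(x)-n\,\mathrm{dist}(y,y')$, where $\mathrm{dist}$ is the Hamming distance. The constant part of the input can be absorbed into the potential. The node takes the values $2\tau j$, for $j=0,\dots,n$, with masses proportional to $e^{F_j-\tau j^2}$. Here $F_0=0$ and $F_{1+\ell(x)}=F(x,y')$. Its couplings are at most $2\tau n^2\le B$. Up to a constant, its contribution to $f$ is

$$\log\sum_{j=0}^ne^{F_j+2\tau jq-\tau j^2}=\tau q^2+\log\sum_{j=0}^ne^{F_j-\tau(j-q)^2}.$$

If $y=y'$, the term $j=q$ dominates on the right, and the contribution is $\tau q^2+F(v)$. If $y\ne y'$, then $q\le0$, the term $j=0$ dominates on the left, and the contribution is $0$. In both cases the error is at most $2e^2\sum_{l\ge1}e^{-\tau l^2}\le3e^{2-\tau}$.

Apart from these errors, the $2^{N-m}$ nodes together contribute $F(v)+\tau(1+\ell(x))^2$. The second term is an affine function plus $\tau\sum_i2^ix_i\ell_i$, where $\ell_i=\sum_{j<i}2^{j-1}x_j$.

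To cancel it, add for each $i\le m$ a node with values $0$ and $1$, equal masses, and input $\tau2^i(2^{i-1}x_i-\ell_i-\frac12)$. Its couplings are at most $B$. Its input is at least $\tau$ when $x_i=1$ and at most $-\tau$ when $x_i=0$. Up to a constant and an error $e^{-\tau}$, it therefore contributes $\tau2^ix_i(2^{i-1}-\frac12-\ell_i)$.

The visible biases remove the remaining linear terms. The total error is at most $3(2^N+N)e^{2-5N}<1/10$. We have used $m+2^N/n$ nodes, which gives the upper bound in Eq. (16).

### 4.2 The information carried by a hidden node

For the lower bound, we may assume $M\le2^N$. After rescaling, each node with nonzero weights has $|z_\mu|\le1$ and $|w_{i\mu}|\le B$. Its input lies in $[-R,R]$ with $R=NB$, and its cumulant generating function $K_\mu$ is 1-Lipschitz.

Appendix B shows that such functions fall into $\exp[O(\sqrt R\log^2(R/\eta))]$ classes, where two members of a class differ by at most $\eta$ on $[-R,R]$. We take $\eta=1/(10M)$.

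There are $2^{2^N-1}$ functions $F$ with values in $\{0,1\}$ and $F(\mathbf 0)=0$. An RBM that fits one of them satisfies

$$\Big|\,b^\top v+\sum_\mu K_\mu(W_\mu^\top v)-F(v)\Big|\le\frac15. \tag{17}$$

Evaluating this at states with a single one gives $|b_i|\le MB+2$.

Record the class of each $K_\mu$, each weight to precision $\eta/N$, and each bias to precision $1/(10N)$. For two RBMs with the same record, the functions $b^\top v+\sum_\mu K_\mu(W_\mu^\top v)$ differ by at most $2M\eta+1/10=3/10$. By Eq. (17), they cannot fit different $F$.

Since $\log M$ and $\log B$ are $O(N)$, a record has $O(MN^2\sqrt{NB})$ bits. This must be at least $2^N-1$, which proves the lower bound in Eq. (16).

## 5 Summary

In this paper we inverted the mapping from RBMs to models of interacting binary variables, treating the potential as an unknown. For $N\ge3$, the least numbers of hidden nodes are as follows.

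| Task | Potential | Hidden nodes |
|---|---|---|
| Represent every model exactly | Free, whether or not it must be separable | $N$ |
| Approximate every distribution | Fixed, Eq. (7) with small $\lambda$ | $N$ |
| Approximate every distribution | Free, hidden nodes may interact | $N-1$ |
| Reach a fixed total variation error | Free, hidden nodes may interact | $N/2+O(\sqrt N)$ |
| Fit all energies in $[-1,1]$ within $1/10$ | Free and separable, couplings at most $B\in[10N,4^N]$ | $2^N/\sqrt B$, up to polynomial factors |

The obstruction to exact representation with $N-1$ nodes is a symmetry, the constancy of $P(v)P(\bar v)$. It is already present for arbitrarily weak three-body interactions. By contrast, $N-1$ interacting hidden nodes represent every model with at least one even-order spin interaction.

## 6 Discussion

The closest earlier work is that of Bulso and Roudi (2021), from which we take Eqs. (1) and (2). Section 2.1 uses their description of the pairwise terms by $WW^\top$ in the case where this matrix is diagonal. That hidden nodes can cancel each other was also noted by Bresler et al. (2018). More recently, di Sarra and Roudi (2026) studied the statistics of the induced interactions for four fixed activation functions. Martens et al. (2013) and Reinhart and De les Coves (2026) study which functions binary RBMs represent efficiently, and bounds on the weights play an important role there too. Our lower bounds differ in that they apply to whole infinite-dimensional classes of potentials.

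A small hidden layer can also be obtained with categorical hidden nodes (Montúfar and Morton, 2015a). There, each state of a node has its own weight vector. Here, a node has one weight vector and sees the data through one scalar input.

In feedforward networks, the idea that a specially chosen nonlinearity can replace width goes back to Kolmogorov's superposition theorem and to Maiorov and Pinkus (1999). The use of an irrational winding in section 2.3 follows Yarotsky (2021). An RBM is more constrained, because each node contributes a cumulant generating function, which is convex and enters with coefficient one. This convexity is the source of the lower bound $N$.

The identity for probability ratios in section 3.1 is a form of the Dutch identity of Holland (1990). Montúfar and Morton (2015b) related the modes of a marginal to the orthants met by the fields. Montúfar (2015) showed that a universal deep Boltzmann machine needs at least $N-1$ binary nodes in its first hidden layer, and $N$ when $N$ is odd. The lower bound in Result 4(b) is the counterpart for real-valued nodes. The threshold $N/2$ in Result 5 comes from the same count as the perceptron capacity of Cover (1965).

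Two questions about separable potentials remain open. Without the curvature bounds of Result 4(a), the smallest universal approximator has either $N-1$ or $N$ hidden nodes, and we have not decided which. At a fixed error, our results place the required number only between $N/2-O(\sqrt N)$ and $N$.

Finally, our results concern representation rather than training. The $2^N-1$ parameters of a general model still have to be stored, in the shape of the potential in Result 1 and in the digits of the weights in Result 2. Result 6 shows that, with separable potentials and polynomially bounded couplings, even the best activation functions need exponentially many hidden nodes to fit all bounded energies.

## Appendix A: The lower bound at fixed error

We may assume that $N$ is large, since small $N$ can be absorbed into the constant $C$. Put $L=\log N$. Given $W$ and $b$, let $S$ be the set of states for which some $\theta\in b+W\mathbb R^M$ satisfies

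$$s_i\theta_i>-L\ \text{ for all }i,\qquad s_i\theta_i<1\ \text{ for at most }4L\text{ indices }i. \tag{18}$$

The $i$-th factor of $Q_\theta(v)$ is at most $e^{s_i\theta_i}$, and it is below $e^{-1/4}$ when $s_i\theta_i<1$. Hence $Q_\theta(v)\le1/N$ for all $v\notin S$ and all $\theta\in b+W\mathbb R^M$.

**The size of $S$.** Let $r=\lfloor4L(L+1)\rfloor+1$. Suppose that the states of $S$ show all possible patterns on some set $A$ of $M+r$ nodes. Consider the polytope of vectors $a$ supported on $A$ with $W^\top a=0$ and $|a_i|\le1$. A vertex of it has at least $r$ coordinates equal to $\pm1$. Changing its sign if needed, we may assume $a^\top b\le0$.

Choose $v\in S$ with $s_ia_i=|a_i|$ for all $i$, and choose $\theta$ as in Eq. (18). Then

$$a^\top b=\sum_i|a_i|s_i\theta_i\ge\sum_i|a_i|-4L(L+1)>0,$$

which is a contradiction.

The Sauer–Shelah lemma states that a subset of $\{0,1\}^N$ that shows all patterns on no set of $d$ coordinates has at most $\sum_{l<d}\binom Nl$ elements (Sauer, 1972). Since $\binom Nl\le2^N/\sqrt N$, it gives

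$$2^{-N}|S|\le1-T(N,M)+r/\sqrt N. \tag{19}$$

**The number of possible sets $S$.** The set $S$ is determined by the sign vectors attained by the $4N$ affine functions $\theta_i\pm1$ and $\theta_i\pm L$ of $z$. Append the constant function $1$ and form the $(4N+1)\times(M+1)$ matrix of coefficients. The signs of its minors determine its oriented matroid, and hence these sign vectors (Björner et al., 1999, chapter 3).

There are at most $2^{5N+2}$ minors. Each is a polynomial of degree at most $N+1$ in the $N(M+1)$ entries of $W$ and $b$. Any $m$ polynomials of degree at most $d$ in $p\le m$ real variables have at most $(O(dm/p))^p$ sign patterns, zeros included (Warren, 1968; Pollack and Roy, 1993). There are therefore $2^{O(N^3)}$ possible sets $S$.

**A hard target.** Draw $N^5$ states independently and uniformly. By Hoeffding's inequality, the fraction of them in a given $S$ exceeds $2^{-N}|S|+N^{-1/2}$ with probability at most $e^{-2N^4}$. Two given draws are within Hamming distance $N/4$ with probability at most $e^{-N/8}$. By a union bound, there is a set $X$ of $N^5$ states for which neither event occurs, for any $S$ or any pair. Let $P$ be uniform on $X$. Eq. (19) gives

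$$P(X\setminus S)\ge T(N,M)-(r+1)/\sqrt N.$$

A state at distance $d$ from a most probable state of $Q_\theta$ has probability at most $2^{-d}$. All but at most one element of $X$ have $d>N/8$. Consequently,

$$Q_\theta(X\setminus S)\le1/N+N^52^{-N/8}$$

for every $\theta\in b+W\mathbb R^M$. The same bound holds for the marginal of the RBM, which is a mixture of these distributions. Subtracting it from the bound on $P(X\setminus S)$ proves the lower bound in Eq. (15).

## Appendix B: Counting cumulant generating functions

Let $R\ge2$ and $0<\eta\le1/2$, and let $K$ be the cumulant generating function of a probability measure $\rho$ on $[-1,1]$. We show that $O(\sqrt R\log^2(R/\eta))$ bits determine $K$ to within $\eta$ on $[-R,R]$.

**A partition into $O(\sqrt R)$ intervals.** The derivative $K'$ is nondecreasing and takes values in $[-1,1]$. Call an interval of length $l$ *good* if $K'$ increases by at most $1/(3l)$ on the concentric interval of length $3l$. Starting from $[-R,R]$, repeatedly bisect every interval that is not good. The process stops, because all intervals with $l\le1/6$ are good.

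At a given length $l$, the tripled intervals overlap at most threefold, so their increments of $K'$ sum to at most $6$. At most $\min(18l,2R/l)$ intervals of that length are therefore bisected. Summing over the dyadic lengths shows that the final partition has $O(\sqrt R)$ intervals. Each is one of $O(R)$ possible dyadic intervals and takes $O(\log R)$ bits to name.

**The description on one interval.** On a good interval with centre $q_0$ and length $l$, define the entire function

$$H(\zeta)=e^{-K(q_0)-K'(q_0)l\zeta/2}\int e^{(q_0+l\zeta/2)z}\rho(dz).$$

For real $\zeta$, $\log H(\zeta)$ is the difference between $K$ and its tangent at $q_0$, evaluated at $q_0+l\zeta/2$. Convexity and goodness give $1\le H\le e$ on $[-3,3]$. Since $|H(\zeta)|\le H(\mathrm{Re}\,\zeta)$, we have $|H|\le e$ on the disc $|\zeta|\le3$. By Cauchy's estimate, the $j$-th Taylor coefficient of $H$ is at most $e\,3^{-j}$ in absolute value.

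Thus $O(\log(1/\eta))$ coefficients, each recorded with $O(\log(1/\eta))$ bits, determine $H$ to within $\eta/2$ on $[-1,1]$. As $H\ge1$ there, they determine $\log H$ to the same accuracy. Recording $K(q_0)\in[-R,R]$ to precision $\eta/4$ and $K'(q_0)\in[-1,1]$ to precision $\eta/(4R)$ then determines $K$ to within $\eta$ on the interval. Each interval takes $O(\log^2(R/\eta))$ bits, which proves the claim.
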